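# Nonconvergence of Threshold Gradient Descent in High Dimensions

Claude

*Autonomous unpublished manuscript*

The iterates of threshold gradient descent (TGD) are usually read as an approximation to a continuous regularization path. This article proves that no such path need exist, even for least squares with a Gaussian design. Fix any threshold $\tau\in(0,1)$, and let the number of variables $p$ be at least proportional to the sample size $n$, with $\log p=o(n^{1/10})$. With probability tending to one, there is an open set of responses on which TGD fails to converge, almost everywhere, along every sequence of step sizes tending to zero. Even the order in which variables enter the model keeps changing. In contrast, TGD converges for all responses when $p\le\sqrt n/2$. More generally, it converges when the cumulative correlation of the design is below $1/(1+\tau)$, and this bound cannot be replaced by any number above one. We also describe the kernel of every subsequential limit, and show that refreshing the threshold on a fixed time grid restores convergence of the fit for all data.

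**Key Words:** Differential inclusion; Gaussian design; Regularization path; Sliding motion; Variable selection.

## 1. INTRODUCTION

Many regularization methods produce a path of estimates and leave the choice of a point to cross-validation. When the path comes from an iteration with small steps, the step size is treated as a numerical parameter. The iterates are supposed to approach a curve that does not depend on it. This article shows that the supposition is false for threshold gradient descent.

Let $X$ be an $n\times p$ design with columns $X_0,\dots,X_{p-1}$, and let $y\in\mathbb R^n$. The loss $\|y-X\beta\|^2/2$ has Hessian and negative gradient
$$G=X^\top X,\qquad g=X^\top(y-X\beta).$$
The TGD of Friedman and Popescu (2004) starts at $\beta^0=0$ and iterates
$$\beta^{k+1}=\beta^k+\Delta P^kg^k,\qquad P^k=\operatorname{diag}\big(I\{|g^k_j|\ge\tau\|g^k\|_\infty\}\big).\tag{1.1}$$
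We write $\beta(t;\Delta)$ for the linear interpolation of $\beta^k$ at the times $k\Delta$. The choice $\tau=0$ gives gradient descent. The choice $\tau=1$ gives a form of forward stagewise regression, whose continuous version was described by Efron et al. (2004) and Hastie et al. (2007). The intermediate values are the point of the method, and they have been used for variable selection with $p\gg n$ (Gui and Li 2005; Ma and Huang 2007).

Zhang (2007) studied continuous generalized gradient descent (GGD),
$$d\beta(t)=Q(t)g(t)\,dt,\tag{1.2}$$
and examined the limit of (1.1) as $\Delta\to0$. For $p=2$ he showed that the limit can slide along the threshold, so that its kernel $Q(t)$ is not a 0–1 matrix. He left open the description of the limit and its kernel for $p>2$. We know of no later work that decides whether the limit exists.

In Section 2 we describe the kernel of every subsequential limit and prove convergence for weakly correlated designs. Section 3 states the main results: the limit fails to exist on a set of responses of positive measure for most high-dimensional Gaussian designs, and no eigenvalue condition short of exact orthogonality prevents this. Section 4 gives a general criterion for failure. Section 5 constructs the periodic orbit that the criterion requires, and Section 6 verifies the criterion for our designs. Section 7 gives a modification whose fitted values always converge, and Section 8 discusses what remains open.

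The closest mathematical work concerns discontinuous differential equations. Proposition 1 applies the theory of Filippov (1988), and the proof of Theorem 1 adapts the contraction argument of Harrison and Reiman (1981). Uniqueness for relay systems was studied by Lootsma, van der Schaft, and Çamlıbel (1999). Jeffrey (2011) and Simpson (2014) showed that sliding can carry open sets of initial values to a point with several continuations, among which small perturbations choose. Sensitivity to the phase of the time grid also appears in a degenerate example of Li, Zhou, and Yan (2026) for ReLU training. Nonuniqueness alone does not prevent a discretization from converging, and the vector field in (1.1) is very special. Our task is to produce branching from the weak correlations of a Gaussian design, and to prove that (1.1) takes each branch infinitely often.

Throughout, $0<\tau<1$, and $\|\cdot\|$ is the Euclidean or operator norm. Subscripts that are sets denote subvectors and submatrices. The vector of ones is $\mathbf 1$, and $\mathbf 1_B$ is the indicator vector of $B$.

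## 2. SUBSEQUENTIAL LIMITS AND CONVERGENCE

### 2.1 THE KERNEL OF A LIMIT

For $\lambda\ge0$, let $\Phi_\lambda(a)$ be $\{a\}$ if $|a|>\lambda$, $\{0\}$ if $|a|<\lambda$, and the segment from $0$ to $a$ if $|a|=\lambda$. For $v\in\Phi_\lambda(a)$ and $\tilde v\in\Phi_{\tilde\lambda}(\tilde a)$,
$$a<\tilde a-|\lambda-\tilde\lambda|\quad\Longrightarrow\quad v\le\tilde v.\tag{2.1}$$
Indeed, $v>0$ forces $a\ge\lambda$, hence $\tilde a>\tilde\lambda$ and $\tilde v=\tilde a>v$. The case $\tilde v<0$ is symmetric, and otherwise $v\le0\le\tilde v$.

An absolutely continuous path with $\beta(0)=0$ is an *$\epsilon$-solution* if, for some $\tilde g$ with $\|\tilde g(t)-g(t)\|_\infty\le\epsilon$,
$$\beta_j'(t)\in\Phi_{\tau\|\tilde g(t)\|_\infty}(\tilde g_j(t))\quad\text{for all $j$ and almost all $t$.}$$
A *solution* is a $0$-solution.

**Proposition 1.** *Every sequence $\Delta_i\to0$ has a subsequence along which $\beta(\cdot;\Delta_i)$ converges locally uniformly, and every such limit is a solution. Every solution is a GGD (1.2) with a diagonal kernel. Its entries are $1$ on $A=\{j:|g_j|>\tau\|g\|_\infty\}$, some $\theta\in[0,1]^S$ on $S=\{j:|g_j|=\tau\|g\|_\infty\}$, and $0$ elsewhere. For almost every $t$ with $g(t)\ne0$, after changing signs of columns so that $g(t)\ge0$,*
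$$\tau g_m\,(G_{SS}-\tau\mathbf 1G_{mS})\,\theta=-(G_{SA}-\tau\mathbf 1G_{mA})\,g_A\quad\text{whenever }g_m=\|g\|_\infty.\tag{2.2}$$

**Proof:** For $\Delta\|G\|\le2$, each step of (1.1) does not increase the loss. The gradients are therefore bounded, and the paths are uniformly Lipschitz $O(\Delta)$-solutions. The Arzelà–Ascoli theorem gives a subsequence. The right side of the inclusion is upper semicontinuous with compact convex values. For such inclusions, locally uniform limits of $\epsilon$-solutions with $\epsilon\to0$ are solutions (Filippov 1988, §7). Finally, the Lipschitz function $|g_j|-\tau|g_m|$ has derivative zero almost everywhere on its zero set. With $g'=-GQg$, this is (2.2). $\square$

### 2.2 WEAKLY CORRELATED DESIGNS

Define the cumulative correlation $\mu=\max_j\sum_k|(G-I)_{jk}|$.

**Theorem 1.** *If $(1+\tau)\mu<1$, then for every $y$ the solution $\beta(\cdot)$ is unique, and $\max_{t\le T}\|\beta(t;\Delta)-\beta(t)\|=O(\Delta)$ for every $T<\infty$.*

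**Remark.** If $X$ has independent $N(0,1/n)$ entries and $p\le\sqrt n/2$, then $\mu\le(2\pi)^{-1/2}+o_P(1)$. Theorem 1 then applies to all $\tau$ and $y$ with probability tending to one.

**Proof:** The case $X^\top y=0$ is trivial. Otherwise, let $\beta$ be a solution. Since $\|g'\|_\infty\le2\|g\|_\infty$, the norm $\|g\|_\infty$ is bounded away from zero on $[0,T]$. Let $\tilde\beta$ be an $\epsilon$-solution with perturbed gradient $\tilde g$, and put
$$D(t)=\max_{s\le t}\|\beta(s)-\tilde\beta(s)\|_\infty,\qquad D(t)=0\text{ for }t<0.$$
Then $\|g-\tilde g\|_\infty\le2D+\epsilon$, and
$$\|(g-\tilde g)+(\beta-\tilde\beta)\|_\infty\le\mu D+\epsilon.\tag{2.3}$$

Since $\tau<1$ and $g$ is Lipschitz, every small $h>0$ has the following property. If $2D(t)+\epsilon\le h$ and $m$ maximizes $|g_m(t)|$ or $|\tilde g_m(t)|$, then variable $m$ is strictly above the threshold on $[(t-h)_+,t]$ for both paths. For such $m$,
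$$|\beta_m(t)-\tilde\beta_m(t)|\le D(t-h)+h\{2D(t)+\epsilon\}.$$
By (2.3), the two thresholds therefore differ on $[0,t]$ by at most
$$\Lambda_t=\tau\big[D(t-h)+h\{2D(t)+\epsilon\}+\mu D(t)+\epsilon\big].$$
By (2.1) and (2.3), $|\beta_j-\tilde\beta_j|$ cannot increase on $[0,t]$ while it exceeds $\mu D(t)+\epsilon+\Lambda_t$. Hence
$$D(t)\le\{(1+\tau)\mu+2h\}D(t)+D(t-h)+3\epsilon.$$
Choose $h$ so that the factor in braces is below one. Iteration gives $D(t)\le C\epsilon$ as long as $2D(t)+\epsilon\le h$. For small $\epsilon$, continuity extends this bound to all $t\le T$. Take $\epsilon=0$ for uniqueness and $\epsilon=O(\Delta)$ for the rate. $\square$

## 3. NONEXISTENCE OF THE LIMIT

**Theorem 2.** *Fix $0<\tau<1$. Let $X$ have independent $N(0,1/n)$ entries, with $\liminf p/n>0$ and $\log p=o(n^{1/10})$. With probability tending to one, there are a nonempty open set $\mathcal Y\subset\mathbb R^n$, a time $T$, and two variables with the following properties. For every sequence $\Delta_i\to0$ and Lebesgue almost every $y\in\mathcal Y$:*

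*(a) neither $\beta(T;\Delta_i)$ nor $X\beta(T;\Delta_i)$ converges;*

*(b) each of the two variables enters the model strictly before the other for infinitely many $i$.*

**Remark.** For such a design, the limit fails to exist with positive probability in every linear model with nondegenerate Gaussian noise. No prescribed sequence of step sizes avoids the failure, so there is no limit in probability either. By (b), the sequence of selected models does not stabilize, however the path is parameterized.

The next theorem shows that the failure is stable under perturbation of the design, that near orthogonality does not exclude it, and that Theorem 1 is sharp up to the factor $1+\tau$.

**Theorem 3.** *Fix $0<\tau<1$ and $\epsilon>0$. Each of the following classes contains a design $X^\circ$ of full column rank with the property below:*

*(i) designs with $\|G-I\|<\epsilon$;*

*(ii) designs with $p=206$, unit columns, and $\mu<1+\epsilon$.*

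*There are a time $T$ and an open set $\mathcal D$ of pairs $(X,y)$, containing pairs with $X=X^\circ$, such that for every $X$ and every sequence $\Delta_i\to0$, conclusion (a) holds for almost every $y$ with $(X,y)\in\mathcal D$.*

The mechanism is as follows. Two groups of variables, $B$ and $C$, slide along the threshold, switching on and off from step to step. The largest gradient then passes from variable 1 to variable 2. The group $B$ is correlated with variable 2, so its activity now lowers the threshold. If $B$ is on at that moment and $C$ is off, then $B$ stays on. If both are off, they stay off.

This requires the members of each group to switch together. We show that they do so exactly, once their phases are suitably aligned. A further variable, which crosses the threshold earlier, supplies the alignment for a fixed fraction of the responses at every small step size.

## 4. A CRITERION FOR BRANCHING

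### 4.1 THE CONDITION

Fix data $(X^\circ,y^\circ)$ with Gram matrix $G^\circ$ and initial gradient $g^\circ$. Suppose that the variables are partitioned into a *trigger* $0$, two *leaders* $1$ and $2$, and sets $S,A,O$, with
$$g_1^\circ=g_2^\circ=1,\quad g_j^\circ=\tau\ \text{ on }\{0\}\cup S,\quad\tau<g_j^\circ<1\ \text{ on }A,\quad|g_j^\circ|<\tau\ \text{ on }O.\tag{4.1}$$
Suppose also that the columns outside $O$ are linearly independent.

For $x\in\mathbb R^S$ and $x_0\in\{0,1\}$, let $v$ equal $g^\circ$ on $\{1,2\}\cup A$, $\tau x$ on $S$, $\tau x_0$ at $0$, and zero on $O$. Put $F(x,x_0)=-G^\circ v$ and $F(x)=F(x,1)$. For a *pattern* $x\in\{0,1\}^S$, this is the velocity of the gradient when the variables marked by $(x,x_0)$ are selected. Define
$$M=G^\circ_{SS}-\tau\mathbf 1G^\circ_{1S},\qquad c=\tau(G^\circ_{S2}-G^\circ_{S1}),\qquad\kappa(x)=F_2(x)-F_1(x).$$
Assume that $M$ is invertible, and set
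$$\omega=M^{-1}(G^\circ_{S0}-\tau G^\circ_{10}\mathbf 1),\qquad\omega_0=\tau(G^\circ_{20}-G^\circ_{10})-c^\top\omega.$$
Since $F$ is affine, there is a unique $\theta\in\mathbb R^S$ with
$$\tau^{-1}F_S(x)-F_1(x)\mathbf 1=M(\theta-x),\qquad\kappa(x)=\kappa(\theta)+c^\top(\theta-x).\tag{4.2}$$
An *orbit* is a sequence in $\mathbb R^S$ satisfying
$$z^{k+1}=z^k+\theta-x(z^k),\qquad x(z)_j=I\{(Mz)_j\ge0\}.\tag{4.3}$$

**Condition A:**

(i) $F_0(x,x_0)>\tau\max\{F_1(x,x_0),F_2(x,x_0)\}$ for every pattern $x$ and $x_0\in\{0,1\}$.

(ii) There are a norm $V$, continuously differentiable away from zero, and $b>0$ such that $\nabla V(z)^\top\{\theta'-x(z)\}\le-b$ for all $z\ne0$ and $\theta'\in\{\theta,\theta+\omega\}$.

(iii) There is an orbit $z_*^k$ of period $q$ whose patterns $x_*^k=x(z_*^k)$ satisfy $\kappa(x_*^k)>0$. No coordinate of $Mz$ vanishes on $z_*^0+\mathbb Z^S+\mathbb Z\theta$. Every orbit starting in $z_*^0+\mathbb Z^S$ satisfies $z^k=z_*^k$ for all large $k$.

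(iv) Two distinct patterns $x^+$ and $x^-$ of this orbit satisfy
$$(2x_j^\pm-1)\big[\{M(\theta-x^\pm)\}_j-\kappa(x^\pm)\big]>0,\qquad j\in S.$$

(v) The numbers $1$, $\omega_j$ $(j\in S)$, and $\omega_0/\{q\kappa(\theta)\}$ are rationally independent.

By (iii), $\theta$ is the average of the $x_*^k$ over a period, so $\kappa(\theta)>0$. Define the cones
$$\mathcal K^\pm=\big\{g:\ g_2>g_1,\ \ g_0>\tau g_2,\ \ (2x_j^\pm-1)(g_j-\tau g_2)>0\ \text{ for }j\in S\big\}.$$
Suppose that $(G,g)$ is near $(G^\circ,g^\circ)$ and $g\in\mathcal K^\pm$. Then TGD selects the trigger and the pattern $x^\pm$. By (i), (iii), and (iv), the step increases every linear form that defines $\mathcal K^\pm$. Thus each cone is *absorbing* in a neighborhood of $(G^\circ,g^\circ)$.

### 4.2 BOTH CONES ARE REACHED

**Proposition 2.** *Suppose that Condition A holds, and let $\delta_0>0$. There is an open set $\mathcal D$ of data within $\delta_0$ of $(X^\circ,y^\circ)$, containing pairs with $X=X^\circ$, with the following property. For every $X$, every sequence $\Delta_i\to0$, and almost every $y$ with $(X,y)\in\mathcal D$, the gradient enters $\mathcal K^+$ before time $\delta_0$ for infinitely many $i$, and likewise $\mathcal K^-$. If $\delta_0$ is small, conclusion (a) of Theorem 2 follows for some $T$.*

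**Proof:** Constants in $O(\cdot)$ depend only on the configuration in Section 4.1. Those in $O_N(\cdot)$ may also depend on an integer $N$, which is fixed in Step 3 independently of $\delta$. We then take $\delta$ small, and finally $\Delta$ small.

Let $\mathcal D$ consist of the data with $\|X-X^\circ\|<\delta$ and $\|y-y^\circ\|<C_1\delta$ whose initial gradient satisfies
$$\|g_S-\tau g_1\mathbf 1\|<\delta^3,\qquad\delta^2<\tau g_1-g_0<2\delta^2,\qquad\delta<g_1-g_2<2\delta.$$
For a suitable constant $C_1$, linear independence shows that $\mathcal D$ contains pairs with $X=X^\circ$.

We study the auxiliary recursion that uses the threshold $\tau g_1$, up to a time $C_2\delta<\delta_0$. During this time $g=g^\circ+O(\delta)$. The recursion therefore agrees with TGD up to and including the first iterate with $g_2>g_1$. Use the coordinates
$$z=\frac{M^{-1}(g_S-\tau g_1\mathbf 1)}{\tau\Delta},\qquad u=\frac{g_2-g_1}{\Delta},\qquad r=u-c^\top z.$$
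The selected pattern is $x(z^k)$. If $x_0^k$ indicates selection of the trigger, then (4.2) gives
$$\begin{aligned}z^{k+1}-z^k&=\theta+(1-x_0^k)\omega-x(z^k)+O(\delta),\\ r^{k+1}-r^k&=\kappa(\theta)+(1-x_0^k)\omega_0+O(\delta).\end{aligned}\tag{4.4}$$

*Step 1: Sliding.* By (i), the increments of $g_0-\tau g_1$ lie in $[c_1\Delta,\Delta/c_1]$ for a constant $c_1>0$. The trigger is therefore selected exactly from some step $k_0$ onward, with $k_0\Delta\asymp\delta^2$.

The gradient $\nabla V$ is continuous and homogeneous of degree zero, and the increments of $z$ are bounded. By (ii), $V(z^k)$ thus falls by at least $b/2$ at each step while it exceeds a constant. Initially $V=O(\delta^3/\Delta)$. Consequently, for a constant $R$,
$$\|z^k\|\le R\quad\text{from a time }O(\delta^3)\text{ onward}.\tag{4.5}$$
This time precedes $k_0\Delta$ for all data in $\mathcal D$.

Up to time $O(\delta^2)$ we have $u<-\delta/(2\Delta)$. After step $k_0$, $r$ grows by at least $\kappa(\theta)/2$ per step. Hence $u$ becomes positive before time $C_2\delta/2$, if $C_2$ is a large enough constant.

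*Step 2: Delaying the trigger.* Fix $X$, and choose $h\in\mathbb R^n$ with $X_j^\top h=I\{j=0\}$ for $j\notin O$. Consider the responses $y+sh$ with $(X,y+sh)\in\mathcal D$. The values of $s$ form an open interval. Before the trigger is selected, the coefficients do not depend on $s$. Therefore $k_0(s)$ is monotone and takes consecutive integer values. Apart from the two end intervals, each value is taken on an interval with length in $[c_1\Delta,\Delta/c_1]$.

Let $\mathcal I$ be any subinterval of length $\sigma\Delta$, where $\sigma=(N+2)/c_1$. It contains $N$ consecutive full intervals of constancy of $k_0$. Compare the runs for $s,\tilde s\in\mathcal I$, and put
$$\ell=k_0(s)-k_0(\tilde s)=O_N(1),\qquad\nu^k=\sum_{i<k}(P^i-\tilde P^i)\mathbf 1.$$
The integer vector $\nu^k$ is supported on $\{0\}\cup S$. We have $|\nu_0^k|\le|\ell|$, and $\nu_0^k=-\ell$ once both triggers are selected. Let
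$$D_1=\max_k\|\nu^k\|,\qquad D_2=\max_k\|(g^k-\tilde g^k)_{O^c}\|/\Delta.$$
There are $O(\delta/\Delta)$ steps, and $\tilde g$ has total variation $O(\delta)$. Summation by parts in the second sum below gives
$$\frac{\beta^k-\tilde\beta^k}{\Delta}=\sum_{i<k}P^i(g^i-\tilde g^i)+\sum_{i<k}(P^i-\tilde P^i)\tilde g^i=\tau\nu^k+O(\delta)(D_1+D_2).$$
Multiplying by $-G$ shows that $D_2\le\sigma+O(D_1)+O(\delta)D_2$, and that
$$z^k-\tilde z^k=-\nu_S^k-\omega\nu_0^k+O(\delta)(D_1+D_2),\qquad r^k-\tilde r^k=-\omega_0\nu_0^k+O(\delta)(D_1+D_2).$$
The difference $z^k-\tilde z^k$ is zero before the earlier trigger, and has norm at most $2R$ afterward by (4.5). Hence $D_1\le O_N(1)+O(\delta)(D_1+D_2)$, and so $D_1+D_2=O_N(1)$.

It follows that $u^k-\tilde u^k=O_N(1)$ for all $k$. After both triggers,
$$z^k-\tilde z^k\equiv\ell\omega+O_N(\delta)\pmod{\mathbb Z^S},\qquad r^k-\tilde r^k=\ell\omega_0+O_N(\delta).\tag{4.6}$$

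*Step 3: Aligning the phases.* Finitely many points of $z_*^0+\mathbb Z^S$ have norm at most $R+1$. By (iii), their orbits have all joined $z_*^k$ by some step $H$, and they visit finitely many points. Choose $\gamma\in(0,1)$ smaller than every $|(Mz)_j|$ at these points and smaller than every $\kappa(x_*^k)$.

Fix a sign, choose $a$ with $x_*^a=x^\pm$, and set
$$r_*=\gamma/2-c^\top z_*^a-a\kappa(\theta).$$
Kronecker's theorem states that the multiples of a vector are dense modulo the integer lattice when its coordinates and $1$ are rationally independent (Hardy and Wright 1979, chap. 23). Fix $\epsilon_1>0$ small compared with $\gamma/(1+\|M\|+\|c\|)$. By (v), we can choose $N$ so that any $N$ consecutive multiples of $(\omega,\omega_0)$ are $\epsilon_1$-dense modulo
$$\mathcal L=\mathbb Z^S\times q\kappa(\theta)\mathbb Z.$$

Fix a reference run $\tilde s\in\mathcal I$. Let $K$ be its first step with $\tilde u^K\ge-\Lambda$, where $\Lambda$ is a large constant depending on $N$. For small $\Delta$, step $K$ comes after all the triggers. By Step 2, every run with $s\in\mathcal I$ has $u^K=O_N(1)$. If $\Lambda$ is large enough, each also has
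$$u^k<-2-H\max_x|\kappa(x)|\qquad(k\le K),\tag{4.7}$$
where the maximum is over patterns.

By (4.6), one of the $N$ intervals of constancy has the following property. For every $s$ in it, $(z^K,r^K)$ is within $\epsilon_1+O_N(\delta)$ of a point $(\hat z^0,\hat r)\in(z_*^0,r_*)+\mathcal L$. Let $\hat z^k$ be the orbit of $\hat z^0$, and put
$$\hat u^k=\hat r+k\kappa(\theta)+c^\top\hat z^k.$$
The increments of $\hat u^k$ are $\kappa(x(\hat z^k))$. By (4.7), $\hat u^k<-1$ for $k\le H$. From step $H$ onward, $\hat z^k=z_*^k$ and the increments exceed $\gamma$. At those of these steps with $k\equiv a\pmod q$, we have $\hat u^k\equiv\gamma/2$ modulo $q\kappa(\theta)$, which is the increase over one period. Thus there is $k_*=O_N(1)$ with
$$\hat u^{k_*}=\gamma/2,\qquad x(\hat z^{k_*})=x^\pm,\qquad\hat u^k\le-\gamma/2\quad(k<k_*).$$

By (4.4) and induction, the actual run uses the patterns $x(\hat z^k)$ at steps $K+k$ for $k\le k_*$. Indeed, while the patterns agree, the errors in $u$ and in each coordinate of $Mz$ are $O(\epsilon_1)+O_N(\delta)<\gamma/4$, which is too small to change the next pattern.

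Hence $u$ first becomes positive at step $K+k_*$, and the run is the true TGD up to that step. There $0<u<3\gamma/4<|(Mz)_j|$, and
$$g_j-\tau g_2=\tau\Delta\{(Mz)_j-u\}\qquad(j\in S).$$
Also $g_0-\tau g_2\ge\Delta\{c_1(K-k_0)-\tau u\}>0$, since $K-k_0\to\infty$ as $\Delta\to0$. The gradient is therefore in $\mathcal K^\pm$.

*Step 4: Almost every response.* Let $E_i$ be the set of $s$ for which step size $\Delta_i$ leads to the chosen cone before time $\delta_0$. For large $i$, every subinterval of length $\sigma\Delta_i$ contains an interval of length $c_1\Delta_i$ in $E_i$. So $\bigcap_{i\ge i_0}E_i^c$ has no Lebesgue density point, and it is null for each $i_0$. Fubini's theorem gives the first assertion.

Finally, there is $T>0$, independent of small $\delta_0$, such that all runs stay until time $T$ in a neighborhood where the cones are absorbing and $\tau/2<g_j<2$ on $S$. Take $j$ with $x_j^+\ne x_j^-$. One cone gives $\beta_j(T;\Delta)\ge\tau(T-\delta_0)/2$, and the other gives $\beta_j(T;\Delta)\le2\delta_0$. For small $\delta_0$ the coefficients therefore do not converge. They vanish on $O$, and the other columns are independent, so the fitted values do not converge either. $\square$

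## 5. AN ATTRACTING ORBIT OF PERIOD THREE

Let $S=B\cup C$. We write $(a,b)$ for the vector equal to $a$ on $B$ and $b$ on $C$, and take $\theta=(2/3,1/3)$. If $M$ maps $(a,b)$ to $(a+3b,b)$, then (4.3) has the following orbit.

| $k \bmod 3$ | $z$ | $w^k=Mz$ | $x_*^k$ |
|---|---|---|---|
| 0 | $(2/3,\,-1/2)$ | $(-5/6,\,-1/2)$ | $(0,0)=x^-$ |
| 1 | $(4/3,\,-1/6)$ | $(5/6,\,-1/6)$ | $(1,0)=x^+$ |
| 2 | $(1,\,1/6)$ | $(3/2,\,1/6)$ | $(1,1)$ |

For the matrices $M$ used below, $w^k$ keeps the tabulated values, and $z_*^k$ is the tabulated $z$ plus $\vartheta\mathbf 1$ for a small $\vartheta$. No coordinate of $M\mathbf 1$ will vanish, so all but countably many $\vartheta$ meet the nonvanishing requirement in Condition A(iii).

For an orbit starting in $z_*^0+\mathbb Z^S$, the deviation $d^k=z^k-z_*^k$ is an integer vector, and $d^{k+1}=d^k-\{x(z^k)-x_*^k\}$.

**Lemma 1.** *Suppose that, at the three steps of a period, $(Mz^k)_j$ is a positive multiple of $w_j^k+d_j^k+\xi_j^k$, where*
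$$|\xi_j^k|<\max(1,|d_j^k|)/6.\tag{5.1}$$
*Then $|d_j^k|$ increases at none of these steps. If it is initially nonzero, it decreases at one of them.*

**Proof:** If $d_j^k=0$, the bound $|w_j^k|\ge1/6$ shows that the selection agrees with $x_*^k$. If $d_j^k\ge1$, the sum exceeds $w_j^k+5/6$. Then $d_j$ cannot increase, and it decreases at $k\equiv0$. If $d_j^k\le-1$, the sum is below $w_j^k-5/6$. Then $d_j$ cannot decrease, and it increases at $k\equiv1$ for $j\in B$ and at $k\equiv2$ for $j\in C$. $\square$

In a Gaussian design the absolute row sums of $M-I$ are large, so a coordinatewise contraction is not available. The next lemma uses the operator norm instead. Its hypotheses are compatible when $|C|\gg|B|$.

**Lemma 2.** *There is an absolute constant $\epsilon_0>0$ such that Condition A(ii)–(iv) holds whenever $\theta=(2/3,1/3)$ and the following quantities are all at most $\epsilon_0$:*
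$$\|M-I\|,\qquad\|M\mathbf 1_B-(1,0)\|_\infty,\qquad\|M\mathbf 1_C-(3,1)\|_\infty,\qquad\|\omega\|_\infty,$$
$$|\kappa(x^-)-5/2|,\qquad|\kappa(x^+)-1/2|,\qquad|\kappa(\mathbf 1)-1/2|.$$

**Proof:** Put $E=M-I$. For (ii), take $V(z)=\|z\|_3$, and note that $\theta'\in[1/4,3/4]^S$. If $|z_j|>|(Ez)_j|$, then $(Mz)_j$ has the sign of $z_j$, and
$$z_j|z_j|\{\theta'_j-x(z)_j\}\le-z_j^2/4.$$
The remaining coordinates have $\sum z_j^2\le\epsilon_0^2\|z\|^2$. Summing gives (ii) with $b=1/8$.

For (iii), write $Mz^k=w^k+d^k+\xi^k$, where $\xi^k=(Mz_*^k-w^k)+Ed^k$. For small $\epsilon_0$ and $\vartheta$, we have $\|Mz_*^k-w^k\|_\infty\le1/12$. In particular, $z_*^k$ is an orbit.

Consider a period $k=0,1,2$ that starts with deviation $d$. Call $j$ *bad* if (5.1) fails at one of its steps. At that step,
$$|(Ed^k)_j|\ge\max(1,|d_j^k|)/12\ge(1+|d_j|)/48,$$
because $|d_j^k-d_j|\le2$. Let $Y=\sum_{j\text{ bad}}(1+|d_j|)^2$. By Lemma 1, $\|d^k\|^2\le\|d\|^2+4Y$. Therefore
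$$Y\le3\cdot48^2\epsilon_0^2(\|d\|^2+4Y),$$
and $Y\le\|d\|^2/18$ for small $\epsilon_0$.

Over the period, $|d_j|^3$ falls by at least $d_j^2$ if $j$ is not bad. A bad coordinate changes by at most $2$, since the periodic orbit selects each variable once or twice per period. Its absolute cube thus rises by at most $8(1+|d_j|)^2$. The total change in $\sum_j|d_j|^3$ is at most
$$-\|d\|^2+9Y\le-\|d\|^2/2.$$
This sum is a nonnegative integer, so $d$ reaches zero. This proves (iii).

For (iv), up to errors $O(\epsilon_0)$, the vector $M(\theta-x)-\kappa(x)\mathbf 1$ equals $(1/6,-1/6)$ at $x^+$ and $(-5/6,-13/6)$ at $x^-$. $\square$

## 6. DESIGNS THAT SATISFY THE CRITERION

### 6.1 GAUSSIAN DESIGNS

We prove Theorem 2 with $X^\circ=X$. All estimates hold with probability tending to one. Changing the sign of a column changes only the sign of its TGD coefficient, so we may do this freely.

Besides Gaussian tail bounds, we use the following fact (Davidson and Szarek 2001, Theorem II.13). For $k\le m$, the singular values of an $m\times k$ standard Gaussian matrix lie within $\sqrt k+s$ of $\sqrt m$ with probability at least $1-2e^{-s^2/2}$.

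*Step 1: Choice of the groups.* Variables $3$ and $4$ will be the two variables in (b). Let $A$ consist of the next $\lfloor n^{9/10}\rfloor$ columns, and call the later columns the pool. Let $e_1,e_2,e_3$ be the Gram–Schmidt orthonormalization of $X_1,X_2,X_3$, so that $\|X_i-e_i\|=o(1)$. Write every other column as
$$X_j=n^{-1/2}(\eta_{j1}e_1+\eta_{j2}e_2+\eta_{j3}e_3)+Z_j.$$
Given $X_1,X_2,X_3$, the $\eta_{ji}$ are independent standard normal variables. The $Z_j$ are independent Gaussian vectors in the orthogonal complement, independent of the $\eta_{ji}$.

Set
$$t=\tfrac13\sqrt{\log n},\qquad m_B=\Big\lceil\frac{2\sqrt n}{\tau t}\Big\rceil,\qquad m_C=\Big\lceil3\sqrt{\pi nm_B/2}\,\Big\rceil.$$
Let $B$ be the first $m_B$ pool columns with $|\eta_{j1}|\le n^{-1/4}$ and $\eta_{j2},\eta_{j3}\in[t,t+1]$. Let $C$ be the first $m_C$ other pool columns with $|\eta_{j1}|\le n^{-1/4}$. There are at least $n^{23/36-o(1)}$ candidates for $B$, and at least a constant times $n^{3/4}$ candidates for $C$. Both choices are possible, because
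$$|S|=m_B+m_C\asymp n^{3/4}(\log n)^{-1/4}.$$
The choices do not involve the $Z_j$. Put $W=\sum_{j\in B}Z_j$, and change signs in $C$ so that $\zeta_l=\sqrt n\,Z_l^\top W/\|W\|\ge0$. Let $U=\{0,1,2,3,4\}\cup S$ and $J=U\cup A$.

*Step 2: The Gram matrix.* Since $\max\eta_{ji}^2=O(\log p)$ and $|J|\log p=o(n)$, the singular value bound gives
$$\|G_{JJ}-I\|=o(1).\tag{6.1}$$
For $j\in S$ we have $|G_{1j}|\le2n^{-3/4}$. Thus $\|G_{1S}\|_1$ and $\|\mathbf 1G_{1S}\|$ are $o(1)$, and $\|M-I\|=o(1)$. Since $|G_{10}|\sqrt{|S|}=o(1)$, also $\|\omega\|=o(1)$.

The $\eta$ components contribute $O(|S|\log p/n)=o(1)$ to any partial row sum of $G_{SS}$. For the $Z$ components, tail bounds give $Z_j^\top W=1+o(1)$ uniformly in $B$, so $\|W\|^2\sim m_B$. Given the columns in $B$, the $\zeta_l$ are independent half-normal variables. The components of the $Z_l$ orthogonal to $W$ remain independent Gaussian vectors. Hence, uniformly in $j\in B$,
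$$\sum_{l\in C}Z_j^\top Z_l=\frac{Z_j^\top W}{\|W\|\sqrt n}\sum_{l\in C}\zeta_l+O\Big(\sqrt{\frac{m_C\log n}{n}}\Big)=m_C\sqrt{\frac2{\pi nm_B}}+o(1)=3+o(1).$$
Uniformly in $l\in C$, we have $Z_l^\top W=O(\sqrt{m_B\log n/n})=o(1)$ and
$$\sum_{k\in C}Z_l^\top Z_k=1+O\Big(\frac{m_C\sqrt{\log n}}{n}+\sqrt{\frac{m_C\log n}{n}}\Big)=1+o(1).$$
Therefore $M\mathbf 1_B=(1,0)+o(1)$ and $M\mathbf 1_C=(3,1)+o(1)$ in the maximum norm.

For $j\in B$, both $G_{2j}$ and $G_{3j}$ equal $(1+o(1))t/\sqrt n$. The column $X_4$ is independent of $X_B$, and the sign changes in $C$ are independent of the $\eta_{ji}$. It follows that
$$G_{2B}\mathbf 1\to2/\tau,\qquad G_{3B}\mathbf 1\to2/\tau,\qquad G_{4B}\mathbf 1\to0,\qquad G_{2C}\mathbf 1\to0.\tag{6.2}$$
In particular, $c^\top\mathbf 1_B\to2$ and $c^\top\mathbf 1_C\to0$.

*Step 3: Choice of the velocities.* We use the freedom in $g_A^\circ$ to prescribe $f=F_U(x^-)$. Take
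$$f_0=6\sqrt{|S|},\qquad f_1=0,\qquad f_2=\tfrac12+c^\top\mathbf 1_B,\qquad f_S=\tau M(2/3,1/3).$$
Then $\theta=(2/3,1/3)$, $\kappa(x^+)=1/2$, $\kappa(x^-)\to5/2$, and $\kappa(\mathbf 1)\to1/2$. Lemma 2 gives Condition A(ii)–(iv). By (6.1), changing the pattern and $x_0$ changes each coordinate of $F_U$ by at most $2\sqrt{|S|}$. This gives (i).

Given the other columns, $(\omega,\omega_0)$ is a surjective linear image of $X_0$, while $\kappa(\theta)$ does not depend on $X_0$. Thus (v) holds almost surely.

For $j=3,4$, let $R_j(x)=F_j(x)-\tau F_2(x)$. By (6.2),
$$R_j(x^+)-R_j(x^-)=-\tau(G_{jB}-\tau G_{2B})\mathbf 1$$
tends to $-2(1-\tau)$ for $j=3$ and to $2\tau$ for $j=4$. Choose $f_3$ and $f_4$ so that $R_j(x^+)=-R_j(x^-)$. Then
$$R_4(x^+)>0>R_3(x^+),\qquad R_3(x^-)>0>R_4(x^-).\tag{6.3}$$

It remains to realize $f$. We must solve
$$G_{UA}g_A^\circ=-f-\tau G_{U0}-G_{U1}-G_{U2}$$
with $g_A^\circ=(1+\tau)\mathbf 1/2+\xi$ and $\|\xi\|_\infty\le(1-\tau)/4$. Since $X_A$ is independent of $X_U$, we have $\|G_{UA}\mathbf 1\|=o(\sqrt{|U|})$. The required value of $G_{UA}\xi$ therefore has norm $O(\sqrt{|S|})=o(n^{3/8})$.

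An $m\times k$ standard Gaussian matrix $\Gamma$ with $k=o(m)$ satisfies $\|\Gamma v\|_1\ge m/2$ for all unit vectors $v$. To see this, fix $v$. The variable $\|\Gamma v\|_1$ has mean $m\sqrt{2/\pi}$, and it falls below its mean by $m/10$ with probability at most $e^{-m/200}$. Take a union bound over a $1/20$-net of size at most $41^k$, and extend to the sphere using $\|\Gamma\|\le2\sqrt m$.

Applying this conditionally on $X_U$ and using (6.1), we obtain
$$\|G_{AU}v\|_1\ge\tfrac13|A|n^{-1/2}\|v\|\qquad\text{for all }v\in\mathbb R^U.$$
The convex set of attainable values of $G_{UA}\xi$ has support function $(1-\tau)\|G_{AU}v\|_1/4$. It thus contains a ball about zero with radius of order $n^{2/5}$. Since $2/5>3/8$, the required $g_A^\circ$ exists.

*Step 4: The response.* Define $g_J^\circ$ by (4.1), Step 3, and $g_3^\circ=g_4^\circ=\tau-\rho$. Let $y^\circ=X_JG_{JJ}^{-1}g_J^\circ$, so that $\|y^\circ\|\le2\sqrt{|J|}$. Take first $\rho=0$. For $j\notin J$, the vector $Z_j$ is conditionally independent of $y^\circ$, and so
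$$\max_{j\notin J}|X_j^\top y^\circ|=O\big(\sqrt{|J|\log p/n}\big)=o(1).$$
Hence (4.1) holds with $O=\{3,4\}\cup J^c$ for all small $\rho>0$. The function $F$ does not depend on $\rho$, so Condition A holds. Proposition 2 gives (a), with $\mathcal Y=\{y:(X,y)\in\mathcal D\}$.

For (b), take a neighborhood of the gradient $g^\circ$ at $\rho=0$ in which all the strict velocity inequalities above persist. In it, the cones are absorbing until variable $3$ or $4$ is selected. For small $\rho$ and $\delta_0$, the runs remain in this neighborhood for a time $T_0$ independent of both. Choose $\delta_0\ll\rho\ll T_0$.

On entry into either cone, neither variable has been selected, and $g_j-\tau g_2\in(-2\rho,-\rho/2)$ for $j=3,4$. By (6.3), in $\mathcal K^+$ this difference decreases for $j=3$ and reaches zero before time $T_0$ for $j=4$. In $\mathcal K^-$ the roles are reversed. This proves Theorem 2. $\square$

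The subdesign $X_J$ also satisfies Condition A, with $O=\{3,4\}$. By (6.1) and Proposition 2, this proves Theorem 3(i).

### 6.2 CUMULATIVE CORRELATION NEAR ONE

We prove Theorem 3(ii). Take $|B|=2$, $|C|=200$, $A=\{3\}$, $O=\emptyset$, and $g_3^\circ=(1+\tau)/2$. Let $L$ be large, and then let $\alpha>0$ be small. Define a symmetric matrix $G$ with unit diagonal as follows.

- The off-diagonal entries are $-(1-\alpha)$ within $B$, $-(1-\alpha)/199$ within $C$, and $3\alpha/200$ between $B$ and $C$.
- We set $G_{12}=-1+L\alpha$, $G_{1S}=0$, $G_{2C}=0$, and $G_{2j}=\alpha/\tau$ for $j\in B$.
- We set $G_{03}=-g_3^\circ$. The other off-diagonal entries of row $0$ have size at most $\alpha^2$ and are chosen generically, so that Condition A(v) holds.
- The entries $G_{j3}$, $j\in\{1,2\}\cup S$, solve $F_1(x^-)=-\alpha$, $F_2(x^-)=3\alpha/2$, and $F_S(x^-)=\tau\{M(2/3,1/3)-\alpha\mathbf 1\}$. They are $O(\alpha)$.

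At $\alpha=0$ the matrix is nonnegative definite, and its null space is spanned by $\mathbf 1_B$, $\mathbf 1_C$, and $\mathbf 1_{\{1,2\}}$. In this basis, its quadratic form on that space for $\alpha>0$ is
$$\alpha\begin{pmatrix}2&6&2/\tau\\6&200&0\\2/\tau&0&2L\end{pmatrix},$$
which is positive definite for large $L$. All entries of $G$ are perturbed by $O(\alpha)$, so a Schur complement shows that $G$ is positive definite for small $\alpha$. Also $\mu\le1+O(\alpha)$. Take $X^\circ=G^{1/2}$ and $y^\circ=G^{-1/2}g^\circ$.

Here $\theta=(2/3,1/3)$, and $M=G_{SS}$ maps $(a,b)$ to $\alpha(a+3b,\ b+0.03a)$. Moreover, $\kappa(x^-)=5\alpha/2$ and $\kappa(x^+)=\kappa(\mathbf 1)=\alpha/2$. Substitution shows that $z_*^k$ is an orbit and gives (iv). Condition (i) holds because $F_0\ge(1-\tau)^2/4-O(\alpha)$, while $F_1,F_2=O(\alpha)$. Since $\omega=O(\alpha)$, condition (ii) holds with $V(z)=(z^\top Mz)^{1/2}$: indeed,
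$$(Mz)^\top\{\theta'-x(z)\}\le-\|Mz\|_1/4.$$

To finish (iii), take an orbit starting in $z_*^0+\mathbb Z^S$. It is bounded by (ii). For $j,l$ in the same group, $z_j-z_l$ is an integer, and $(Mz)_j-(Mz)_l$ equals this integer times a constant at least one. Each disagreement between the selections of $j$ and $l$ therefore reduces $|z_j-z_l|$ by one.

Eventually each group is selected as a whole, and then every coordinate of $Mz$ moves by at most $4\alpha$ per step. Boundedness forces each group to switch from on to off at some later step. At that step all its coordinates of $Mz$ lie in $[0,4\alpha]$, so its coordinates of $z$ coincide. They coincide from then on.

Write $z^k=(a_k,b_k)$, and let $\bar a$ and $\bar b$ be the upper limits of $|a_k|$ and $|b_k|$. The value $a_k$ moves toward zero whenever $|a_k|>3|b_k|$, and $b_k$ does so whenever $|b_k|>0.03|a_k|$. Steps have size less than one, so
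$$\bar a\le1+3\bar b,\qquad\bar b\le1+0.03\bar a.$$
Thus $0.03\bar a<0.14<1/6$. For small $\vartheta$, Lemma 1 applied to $Mz/\alpha$ shows that the deviation on $C$ eventually vanishes. A second application shows the same on $B$. Proposition 2 completes the proof. $\square$

**Remark.** The two outcomes can be far apart. In this design $F_2(x^+)<0<F_2(x^-)$, so the threshold falls in $\mathcal K^+$ and rises in $\mathcal K^-$. Append $k$ orthonormal columns, orthogonal to the others, with initial gradients in $(\tau-2\rho,\tau-\rho)$. They do not affect the other variables. For small $T$ and $\delta_0\ll\rho\ll\alpha T$, none of them is in the model at time $T$ after entry into $\mathcal K^-$. After entry into $\mathcal K^+$ all of them are, with coefficients bounded below independently of $k$. The model sizes, and the norms of the fits, can therefore differ by an arbitrarily large factor.

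## 7. A THRESHOLD RULE WITH CONVERGENT FITS

The failure comes from the immediate response of the threshold to each step. Fix $h>0$, and modify (1.1) as follows. At all steps with $k\Delta\in[ih,(i+1)h)$, use the threshold $\lambda_i=\tau\|g\|_\infty$ computed at the first of these steps.

**Proposition 3.** *For all $X$, $y$, and $h>0$, the fitted values of the modified algorithm converge locally uniformly as $\Delta\to0$.*

**Proof:** As in Proposition 1, the velocities are bounded. By (2.1), $(v-\tilde v)(a-\tilde a)\ge-|v-\tilde v|\,|\lambda-\tilde\lambda|$. Compare two step sizes $\tilde\Delta\le\Delta$, and let $D(t)=\|X\{\beta(t)-\tilde\beta(t)\}\|$. For almost every $t\in[ih+\Delta,(i+1)h]$,
$$\frac{d}{dt}\frac{D^2}{2}=-(\beta'-\tilde\beta')^\top(g-\tilde g)\le C\big(|\lambda_i-\tilde\lambda_i|+\Delta\big)\le C'\{D(ih)+\Delta\}.$$
Since $D$ is uniformly Lipschitz and $D(0)=0$, induction on $i$ shows that the fitted paths are Cauchy on every bounded interval. $\square$

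## 8. DISCUSSION

Every subsequential limit of TGD is a GGD whose kernel satisfies (2.2). For weakly correlated designs there is exactly one such limit. For high-dimensional Gaussian designs, however, the data and $\tau$ do not determine a limit on a set of responses of positive measure. There is consequently no description of *the* continuous TGD path that is valid for almost all data. A continuous version needs an additional convention, such as the nested selector of Zhang (2007) or the refreshing interval of Section 7.

Three questions remain open. First, our proof gives no useful lower bound on the probability of $\mathcal Y$ at a fixed noise level, and we do not claim that the limit fails for a typical response. Second, Theorems 1 and 2 do not cover Gaussian designs with $\sqrt n\ll p\ll n$. Third, the largest cumulative correlation below which convergence is guaranteed lies between $1/(1+\tau)$ and $1$, and we have not determined it.
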